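\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,chngcntr,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Maj}{\mathsf{Maj}}
\newcommand{\sgn}{\mathsf{sgn}}
\newcommand{\dlam}{\mathcal{D}_\lambda}
\renewcommand{\hat}{\widehat}

\title{Two Steps Suffice: A Short Proof that\\ Layer-wise Training Learns the Spurious Parity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks tend to pick up a simple spurious feature before a harder core feature. Qiu, Kuang and Goel formalize this for parities: layer-wise SGD on a two-layer ReLU network learns a spurious parity of degree $s$ with $n^{O(s)}$ samples and time. Their argument selects special neurons, builds the parity from them, and invokes a convergence theorem for convex SGD. We give a proof for the same algorithm that needs none of these steps. It shows that (1) the first gradient step leaves the hidden layer with random sign vectors on the spurious coordinates, (2) by symmetry, the next step already makes the network close to a positive multiple of the spurious parity, and (3) the classification error is then zero, at a width polynomial rather than exponential in $s$.
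\end{abstract}

\section{Introduction}

A \emph{spurious} feature is correlated with the label but does not determine it. Qiu, Kuang and Goel \cite{qkg} study such features on the Boolean cube, where their complexity can be controlled exactly. In their main theorem the label is a parity of degree $c$, and the spurious feature is a parity of degree $s\ll c$. The theorem says that one thresholded gradient step on the hidden layer, followed by SGD on the output layer, learns the spurious parity.

Their proof follows Barak et al.\ \cite{barak}. It represents the parity by $s+1$ ReLU units, argues that the representation survives perturbation, finds such units among exponentially many random neurons, and applies a convergence theorem. In this work we compute the output of the network directly. The main points are as follows.

\begin{itemize}
\item \textbf{One step on the output layer is enough.} This step weights each neuron by its correlation with the spurious parity. At every input, the expected contribution of a neuron is the parity times a mean squared correlation, so it has the correct sign.
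\item \textbf{No representation or convergence theorem is needed.} After the gradient at initialization is computed, the proof consists of one change of variables, one second difference of the ReLU, and Hoeffding's inequality. All neurons are treated alike.
\item \textbf{The conclusion is stronger.} The error is $0$ instead of $\epsilon$, the number of steps is two, and the width is $O(s^4(s+\log(1/\delta)))$ instead of $2^s\log(2s/\delta)$, where $\delta$ is the failure probability.
\end{itemize}

\subsection{Related Work}

\paragraph{Learning Sparse Parities.}
The scheme of one feature-learning step followed by a convex analysis appears in \cite{daniely,barak}. Barak et al.\ \cite{barak} express the initial gradient through the Fourier coefficients of majority, and \cite{qkg} extends that formula to spurious correlations. Lemma~\ref{lem:grad} is their formula with a shorter derivation, and Lemma~\ref{lem:first} follows the thresholding argument of \cite{qkg}. Kou et al.\ \cite{kou} use a signed sum over all sign patterns to analyze sign SGD, with a polynomial activation and width exponential in the degree.

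\paragraph{Learning the Full Parity.}
Abbe, Cornacchia, H\k{a}z{\l}a and Kougang-Yombi \cite[Theorem 4]{achk}, building on \cite{ab}, show that one gradient step on the output layer learns the parity of \emph{all} input bits when the hidden weights are random signs. The idea behind our second step is theirs. Our contribution is to see that the first step of \cite{qkg} reduces the spurious problem to a perturbed, noisy instance of this one, and to handle that instance, with its random biases, by a short direct calculation. No result of these papers is used without proof.

\paragraph{Dynamics under Spurious Correlation.}
LaBonte and Muthukumar \cite{lm} analyze simultaneous training of both layers for a linear spurious feature and a core parity of degree two. Their result concerns a different algorithm and does not cover higher degrees.

\section{The Spurious Parity Dataset}

Partition $[n]$ into spurious, core and noise coordinates $S,C,U$ of sizes $s,c,u$. As in \cite{qkg}, $s$ and $c$ are even, $2\le s<c$, and $u$ is odd. Write $\chi_I(x)=\prod_{j\in I}x_j$, and let $\hat F(I)$ be the mean of $F\chi_I$ under the uniform distribution. The label of $x\in\{\pm1\}^n$ is $y=\chi_C(x)$. Under the distribution $\dlam$, with probability $\lambda\in(\frac12,1]$ the input is uniform on $\{\chi_S=\chi_C\}$, and otherwise it is uniform on $\{\chi_S\ne\chi_C\}$.

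Put $\rho=2\lambda-1$. The density of $\dlam$ relative to the uniform distribution is $1+\rho\chi_S\chi_C$. Hence, for every function $F$,
\begin{equation}\label{eq:corr}
\E_{\dlam}[yF(x)]=\hat F(C)+\rho\hat F(S).
\end{equation}

\section{Theoretical Explanation}

\paragraph{Setup and Notations.}
The network is $h(x)=\sum_{i=1}^r a_i\sigma(w_i^\top x+b_i)$, where $\sigma(t)=\max(t,0)$. It is trained with the loss $\ell(\hat y,y)=2\log(1+e^{-y\hat y})$ on fresh batches of size $B$. Its \emph{error} on the spurious parity is $\Pr[\sgn\,h(x)\ne\chi_S(x)]$.

\paragraph{Outline.}
We describe the two steps informally, state the theorem, and compare it with the original. Appendix~\ref{app:theory} contains the formal statements and complete proofs.

\paragraph{The First Step Isolates the Spurious Coordinates.}
On $S$, the population gradient of a neuron is a multiple of its own initial weights. Elsewhere it is small.

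\begin{lemma}[informal]
After the first step, each hidden weight vector is close to a multiple of a uniformly random sign vector $\omega\in\{\pm1\}^S$.
\end{lemma}

\paragraph{The Second Step Produces the Parity.}
Such a neuron computes $F(\omega\odot x_S)$ for some function $F$, where $\odot$ is the coordinatewise product. By \eqref{eq:corr}, one gradient step gives it an output weight proportional to $\chi_S(\omega)\hat F(S)$. The substitution $z=\omega\odot x_S$ shows that
\[
\E_\omega\big[\chi_S(\omega)\hat F(S)\,F(\omega\odot x_S)\big]=\hat F(S)^2\,\chi_S(x).
\]
For our ReLU units, $\hat F(S)^2$ has mean at least $1/(64s)$. An average over $\mathrm{poly}(s)$ neurons therefore has the sign of $\chi_S$ everywhere.

\begin{theorem}[informal]\label{thm:informal}
If $c\gg s$, then with high probability two steps of layer-wise training learn the spurious parity with zero error, using $n^{O(s)}$ samples and time.
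\end{theorem}

It suffices that $c\ge s+4$ and $\rho n\ge32s$, or $\rho n\ge 10240s^3$ in the boundary case $u=1$. Some condition on $\lambda$ is unavoidable, since at $\lambda=\frac12$ the data do not depend on $S$. The bound implies the bound $n^{O(s)}/\lambda$ in Theorem~1 of \cite{qkg}.

\paragraph{Comparison with the Original Statement.}
The formal theorem of \cite{qkg} is the last theorem of their Appendix~B.1. Its proof concludes with a bound for the best iterate. We keep their initialization, thresholding and step sizes, and show that the first iterate of the output layer is already exact. With $\Delta$ the gradient gap, the parameters compare as follows for $c\gg s$.

\begin{center}
\begin{tabular}{lll}
\toprule
 & Stated in \cite{qkg} & Theorem~\ref{thm:main}\\
\midrule
Width, at least & $2^s\log(2s/\delta)$ & $O(s^4(s+\log(1/\delta)))$\\[2pt]
Batch size, for $n\ge s^4$ & $\frac{n^2}{2s^2\Delta^2}\log(2s/\delta)$ & $O\big(\frac{n^2}{s^2\Delta^2}\log(rn/\delta)\big)$\\[2pt]
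Steps on the output layer & $37srn^2/\epsilon^2$ & $1$\\
Error & $\epsilon$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

We do not reproduce their numerical constants: our width bound is within an absolute constant of theirs for all $s$, and below it for $s\ge48$. The larger logarithm pays for a union bound over the weights. The argument in \cite{qkg} also needs $\log(n/\delta)$, since it allots failure probability $\delta/n$ to each coordinate. For $n<s^4$ our theorem still applies, but a single batch may be larger by a further factor $O(s^4)$. In both ranges our total samples and time are at most a constant times theirs, because we use only two batches.

Finally, ``error'' means classification error, as defined in \cite{barak}. The last display of the proof in \cite{qkg} bounds the logistic loss itself by $\epsilon$. This cannot hold for $\lambda<1$ and small $\epsilon$, because the label is noisy given $x_S$. Corollary~\ref{cor:loss} proves the corrected statement, that the loss comes within $\epsilon$ of the Bayes-optimal predictor based on $x_S$. There our width and batch size depend on $\epsilon$.

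\section{Conclusion}

Layer-wise training learns the spurious parity because its first step restricts a random network to the spurious coordinates, and its second step weights each neuron by its correlation with the target. The proof relies on the sign initialization and on thresholding. It does not address the later phase of training, in which the core feature emerges.

\appendix
\counterwithin{theorem}{section}
\counterwithin{lemma}{section}
\counterwithin{corollary}{section}

\section{Background}

We use three elementary facts.
\begin{itemize}
\item \textbf{Sign changes.} For a sign vector $w$, the function $x\mapsto F(w\odot x)$ has Fourier coefficient $\chi_I(w)\hat F(I)$ at $I$.
\item \textbf{Hoeffding's inequality.} An average of $N$ independent variables in $[-R,R]$ differs from its mean by $t$ or more with probability at most $2e^{-Nt^2/(2R^2)}$.
\item \textbf{Central binomial bound.} For even $k$, the most likely value of a sum of $k$ independent uniform signs is $0$, and it has probability at least $1/\sqrt{2k+2}$.
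\end{itemize}
We write $\xi_k$ for the Fourier coefficient of $\Maj(x)=\sgn(x_1+\dots+x_n)$ at any set of size $k$.

\section{Theory}\label{app:theory}

\subsection{Proof for Layer-wise Training}

Fix $\delta\in(0,1)$ and $\theta\in(0,1]$, and put
\[
\zeta=\frac{\theta}{640s^2},\qquad g=\frac{\rho|\xi_{s-1}|+|\xi_{c+1}|}{2}.
\]
Zero error needs only $\theta=1$. Smaller values are used in Corollary~\ref{cor:loss}.

\subsubsection{Initialization and Training}

The algorithm is the one analyzed in \cite{qkg}. The width $r$ is even. For $i\le r/2$, draw $w_i\in\{\pm1\}^n$, $a_i\in\{\pm1\}$ and $b_i\in\{k/c:k\in\mathbb Z,\ |k|<c\}$ uniformly and independently. Neuron $i$ is paired with neuron $i+r/2$, which has parameters $w_i,-a_i,b_i$. The biases stay fixed.
\begin{enumerate}
\item Compute the batch gradient $\tilde G_i$ with respect to $w_i$. Set to zero the entries whose absolute value is below the mean absolute value of the entries of $\tilde G_i$. Multiply by $-1/g$, and replace $w_i$ by the resulting vector $v_i$.
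\item Freeze the features $\psi_i(x)=\sigma(v_i^\top x+b_i)$. Run SGD on the output weights, starting from $a=0$, with step size $\eta$.
\end{enumerate}
The choice in \cite{qkg} is $\eta=2\sqrt s/(3n\sqrt{rT})$ for a run of $T$ steps. We allow any $\eta>0$. At the start of either phase the network is identically zero, so the derivative of the loss in $\hat y$ is $-y$.

\subsubsection{Population Gradient at Initialization}

\begin{lemma}\label{lem:grad}
Let $I\oplus j$ be the symmetric difference of $I$ and $\{j\}$. At initialization, the population gradient of a neuron $(w,a,b)$ has entries
\[
G_j=-\frac{aw_j}{2}\Big(\rho\,\chi_S(w)\,\xi_{|S\oplus j|}+\chi_C(w)\,\xi_{|C\oplus j|}\Big).
\]
\end{lemma}
\begin{proof}
Since $w^\top x$ is odd and $|b|<1$, we have $G_j=-\frac a2\E_{\dlam}[y\,x_j(1+\Maj(w\odot x))]$. For $I\in\{S,C\}$ the set $I\oplus j$ is nonempty, so $x_j(1+\Maj(w\odot x))$ has coefficient $w_j\chi_I(w)\xi_{|I\oplus j|}$ at $I$. Apply \eqref{eq:corr}.
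\end{proof}

The bracket is the same for all $j\in S$. Thus, for neuron $i$, the restriction of $-G/g$ to $S$ equals $\kappa_i\omega_i$, where
\[
\kappa_i=\frac{|\rho\,\xi_{s-1}+\chi_S(w_i)\chi_C(w_i)\,\xi_{c+1}|}{2g}\in[0,1],
\]
and $\omega_i$ is $w_{i,S}$ for one neuron of the pair and $-w_{i,S}$ for the other. The sign $\chi_C(w_i)$ is uniform and independent of $(w_{i,S},b_i)$. Therefore
\begin{equation}\label{eq:indep}
\kappa_i,\ b_i,\ w_{i,S}\ \text{are independent},\qquad \Pr[\kappa_i=1]\ge\tfrac12 .
\end{equation}
In particular, $g$ is the spurious gradient $g_s$ of \cite{qkg}, taken at the larger of its two possible magnitudes.

The thresholding argument of \cite{qkg} uses the gradient gap through the margins below. Lemma~\ref{lem:gap} proves them for $c\gg s$.

\begin{assumption}[Gradient gap $\Delta>0$]\label{ass:gap}
For every initial neuron, with $M=\frac1n\sum_j|G_j|$,
\[
|G_j|\ge M+s\Delta/n\quad(j\in S),\qquad |G_j|\le M-s\Delta/n\quad(j\notin S).
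\]
If $u=1$, the single noise coordinate may instead satisfy $|G_j|\le\zeta g/4$.
\end{assumption}

We take
\begin{equation}\label{eq:params}
r\ge\frac{s+\log(1/\delta)}{\zeta^2},\qquad
B\ge8\max\Big\{\frac{s^2}{\zeta^2g^2},\ \frac{s^2}{\zeta^2\rho^2},\ \frac{n^2}{s^2\Delta^2}\Big\}\log\frac{6rn}{\delta},
\end{equation}
and define the ideal features $\bar\psi_i(x)=\sigma(\kappa_i\,\omega_i^\top x_S+b_i)$, which take values in $[0,s+1]$.

\subsubsection{The Step on the Hidden Layer}

\begin{lemma}\label{lem:first}
Under Assumption~\ref{ass:gap} and \eqref{eq:params}, with probability at least $1-\delta/3$, no $\psi_i$ depends on $x_C$, and $|\psi_i(x)-\bar\psi_i(x)|\le\zeta$ for all $i$ and $x$.
\end{lemma}
\begin{proof}
Let $\tau=\min\{\zeta g/(2s),\,s\Delta/(2n)\}$. The gradient on one sample has entries in $[-1,1]$. By Hoeffding's inequality, with probability at least $1-\delta/3$, all $rn$ batch gradient entries differ from their means by less than $\tau$. Then each $|G_j|-M$ is estimated with error less than $2\tau\le s\Delta/n$. So thresholding keeps $S$ and removes every other coordinate, except possibly the noise coordinate exempted in Assumption~\ref{ass:gap}. Consequently
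\[
|v_i^\top x-\kappa_i\omega_i^\top x_S|\le(s+1)\tau/g+\zeta/4\le\zeta ,
\]
and $\sigma$ is $1$-Lipschitz.
\end{proof}

\subsubsection{Number of Neurons Required}

\begin{lemma}\label{lem:avg}
Let $\beta_i$ be the Fourier coefficient of $\bar\psi_i$ at $S$. Then $|\beta_i|\le\frac12$. There is a deterministic $\alpha\ge1/(64s)$ such that, under \eqref{eq:params}, with probability at least $1-\delta/3$,
\[
\Big|\frac1r\sum_{i=1}^r\beta_i\bar\psi_i(x)-\alpha\chi_S(x)\Big|\le5s\zeta\qquad\text{for all }x.
\]
\end{lemma}
\begin{proof}
Number the coordinates so that $S=[s]$. Consider one pair of neurons and drop its index. Put
\[
F(z)=\sigma\big(\kappa(z_1+\dots+z_s)+b\big),\qquad m=\hat F(S),\qquad \alpha=\E[m^2].
\]
Then $\bar\psi(x)=F(\omega\odot x_S)$ and $\beta=\chi_S(\omega)m$. Fix $x$ and let $z=w_S\odot x_S$. The average of $\beta\bar\psi(x)$ over the pair is
\begin{equation}\label{eq:pair}
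\chi_S(x)\,m\;\frac{\chi_S(z)F(z)+\chi_S(-z)F(-z)}{2}.
\end{equation}
By \eqref{eq:indep}, $z$ is uniform and independent of $F$. So \eqref{eq:pair} has mean $\alpha\chi_S(x)$.

To estimate $m$, let $Y=z_3+\dots+z_s$ and average over $z_1,z_2$ first. The identity $\sigma(t+2\kappa)-2\sigma(t)+\sigma(t-2\kappa)=\sigma(2\kappa-|t|)$ gives
\[
m=\tfrac14\,\E_z\big[z_3\cdots z_s\;\sigma(2\kappa-|\kappa Y+b|)\big].
\]
Hence $|m|\le\frac12$. Now let $\kappa=1$. Since $Y$ is even, the last factor is $2-|b|$ at $Y=0$, is $|b|$ at one of $Y=\pm2$, and vanishes elsewhere. The sign $z_3\cdots z_s$ is determined by $Y$. With $p=\Pr[Y=0]\ge1/\sqrt{2s}$, we obtain
\[
|m|\ge\tfrac14\big((2-|b|)p-|b|p\big)=\tfrac p2(1-|b|).
\]
As $\E|b|\le\frac12$, Jensen's inequality and \eqref{eq:indep} give $\alpha\ge\frac12(p/4)^2\ge1/(64s)$.

The $r/2$ pair averages \eqref{eq:pair} are independent and lie in $[-s,s]$. By Hoeffding's inequality and a union bound over the $2^s$ values of $x_S$, the failure probability is at most $2^{s+1}e^{-6r\zeta^2}\le\delta/3$.
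\end{proof}

\subsubsection{The Step on the Output Layer}

\begin{theorem}[Two steps learn the spurious parity]\label{thm:main}
Suppose Assumption~\ref{ass:gap} and \eqref{eq:params} hold. Let $h$ be the network after the first step on the output layer, with any step size $\eta>0$. With probability at least $1-\delta$,
\[
\Big|\frac{h(x)}{\eta\rho r\alpha}-\chi_S(x)\Big|<\theta\qquad\text{for all }x\in\{\pm1\}^n.
\]
In particular $\sgn\,h=\chi_S$, so the error is zero.
\end{theorem}
\begin{proof}
Fix an initialization and a first batch for which the conclusions of Lemmas~\ref{lem:first} and~\ref{lem:avg} hold. Then $0\le\psi_i\le2s$. The step sets $a_i=\eta\rho\tilde\beta_i$, where $\tilde\beta_i$ is the average of $y\psi_i(x)/\rho$ over a fresh batch.

Since $\psi_i$ does not depend on $x_C$, \eqref{eq:corr} gives $\E\tilde\beta_i=\hat\psi_i(S)$, which is within $\zeta$ of $\beta_i$. By Hoeffding's inequality with $R=2s/\rho$, with probability at least $1-\delta/3$ we have $|\tilde\beta_i-\beta_i|\le2\zeta$ for all $i$. In that case
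\[
|\tilde\beta_i\psi_i-\beta_i\bar\psi_i|\le|\tilde\beta_i-\beta_i|\,\psi_i+|\beta_i|\,|\psi_i-\bar\psi_i|\le4s\zeta+\zeta/2<5s\zeta .
\]
Averaging over $i$ and using Lemma~\ref{lem:avg},
\[
\Big|\frac{h(x)}{\eta\rho r}-\alpha\chi_S(x)\Big|<10s\zeta=\frac{\theta}{64s}\le\theta\alpha .\qedhere
\]
\end{proof}

\subsection{Size of the Gradient Gap}

Like the formal theorem of \cite{qkg}, Theorem~\ref{thm:main} is stated in terms of $g$ and $\Delta$. To evaluate them we use the classical formula \cite[Theorem 5.19]{odonnell}: for odd $n$ and odd $k$,
\[
|\xi_k|=2^{1-n}\binom{n-1}{(n-1)/2}\binom{(n-1)/2}{(k-1)/2}\Big/\binom{n-1}{k-1}.
\]
It gives $|\xi_1|\ge1/\sqrt{2n}$, $\ |\xi_{k+2}|=\frac{k}{n-k-1}|\xi_k|$ and $|\xi_k|=|\xi_{n+1-k}|$. Hence $|\xi_l|\le|\xi_k|$ for odd $l$ with $k\le l\le n+1-k$.

\begin{lemma}\label{lem:gap}
Let $c\ge s+4$ and $\rho n\ge32s$. If $u=1$, suppose also that $\rho n\ge16s/\zeta$. Then Assumption~\ref{ass:gap} holds with $\Delta=g/2$, and $\rho^2n^{1-s}/8\le g^2\le\rho^2$.
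\end{lemma}
\begin{proof}
Put $\nu=s/n\le\rho/32$ and $q=\frac{s-1}{n-s}\le2\nu$. Then $|\xi_{s+1}|=q|\xi_{s-1}|$ and $|\xi_{s+3}|\le4\nu^2|\xi_{s-1}|$. Also $|\xi_{c\pm1}|\le|\xi_{s+3}|$, except that $|\xi_{c+1}|=|\xi_{s+1}|$ when $u=1$.

Measure the two terms of $G_j$ in units of $X=\rho|\xi_{s-1}|/2$. The spurious term has magnitude $1$ on $S$ and $q$ elsewhere. The core term has magnitude at most $4\nu^2/\rho\le\nu/8$, except on the $s+1$ coordinates outside $C$ when $u=1$, where its magnitude is $q/\rho\le1/16$. Its mean magnitude is thus at most $\nu/4$, so
\[
\big|M/X-q-\nu(1-q)\big|\le\nu/4,\qquad X\le g\le17X/16 .
\]
For $j\in S$ we get $(|G_j|-M)/X\ge\frac{15}{16}-4\nu\ge\frac{9}{16}\nu$. For $j\in C$, and for $j\in U$ when $u>1$, we get $(M-|G_j|)/X\ge\nu(1-q)-\frac\nu4-\frac\nu8\ge\frac9{16}\nu$. These margins suffice, since $\frac9{16}\nu X\ge\nu g/2$. When $u=1$, the noise coordinate has $|G_j|\le(q+q/\rho)X\le4\nu g/\rho\le\zeta g/4$.

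The bounds on $g$ follow from $n^{-(s-2)/2}|\xi_1|\le|\xi_{s-1}|\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:informal}]
Take $\theta=1$ and the smallest $r,B$ allowed by \eqref{eq:params}. By Lemma~\ref{lem:gap}, Theorem~\ref{thm:main} applies with
\[
r=O\big(s^4(s+\log(1/\delta))\big),\qquad B=O\big((s^6+n^2/s^2)\,n^{s-1}\rho^{-2}\log(n/\delta)\big).
\]
Training uses $2B$ samples and $O(Brn)$ arithmetic operations. Since $\rho^{-1}\le n$, both are $n^{O(s)}$ up to logarithmic factors in $1/\delta$.
\end{proof}

\subsection{Reaching the Bayes-Optimal Loss}

This last part is not needed for the theorem. Let $\lambda<1$, $\gamma=\log\frac{\lambda}{1-\lambda}$ and $L(h)=\E_{\dlam}[\ell(h(x),y)]$. Given $x_S$, the label equals $\chi_S(x)$ with probability $\lambda$. So among functions of $x_S$, the loss is minimized by the log-odds $\gamma\chi_S$, as noted in \cite{qkg}. Put $L^*=L(\gamma\chi_S)>0$.

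\begin{corollary}\label{cor:loss}
In Theorem~\ref{thm:main}, let $\theta\le\epsilon/(4\gamma)$, where $\epsilon\in(0,1]$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item One step on the output layer with $\eta=\gamma/(\rho r\alpha)$ gives $L(h)\le L^*+\epsilon$.
\item With $T\ge37srn^2/\epsilon^2$ and $\eta=2\sqrt s/(3n\sqrt{rT})$, as in \cite{qkg}, the iterates satisfy $\frac1T\sum_{t=0}^{T-1}\E L(h_t)\le L^*+\epsilon$. The expectation is over the batches of the second phase.
\end{enumerate}
\end{corollary}
\begin{proof}
The loss is $2$-Lipschitz, so a function uniformly within $\gamma\theta$ of $\gamma\chi_S$ has loss at most $L^*+\epsilon/2$. With Theorem~\ref{thm:main}, this proves the first claim.

On the events of Lemmas~\ref{lem:first} and~\ref{lem:avg}, the output weights $a_i^*=\gamma\beta_i/(\alpha r)$ also give such a function, and $\|a^*\|_2\le32s\gamma\zeta\le1$. The loss is convex in $a$, and its stochastic gradients have norm at most $R=2n\sqrt r$. For SGD started at $0$, the expected average loss exceeds that of $a^*$ by at most $\|a^*\|_2^2/(2\eta T)+\eta R^2/2$ \cite[Lemma 14.1 and the proof of Theorem 14.8]{ssbd}. Here this is at most $2n\sqrt{sr/T}<\epsilon/2$.
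\end{proof}

\end{document}
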